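\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\text{ is satisfiable}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof That the Satisfiability Threshold of\\
Random 3-SAT Is at Least 3.52}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a random 3-SAT formula of any fixed density
below $32/9=3.555\ldots$, and hence below 3.52, is satisfiable with high
probability. The proof runs the unit-clause rule, on a schedule fixed in
advance, on a spatially coupled formula that is no more likely to be
satisfiable than a uniform one. It quotes Friedgut's sharp-threshold
theorem and needs no numerical calculation: the constant comes from the
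Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

Random 3-SAT is a basic example of a combinatorial phase transition.
Let $F(n,cn)$ be the conjunction of $\lfloor cn\rfloor$ independent
clauses, each uniform among the $8\binom n3$ \emph{proper} clauses, those
on three distinct variables out of~$n$. The question is for which
densities $c$ this formula is satisfiable asymptotically almost surely
(a.a.s.).

Friedgut~\cite{Fri} showed that there is a sequence $c_3(n)$ such that,
for each $\varepsilon>0$, the formula is a.a.s.\ satisfiable at density
$c_3(n)-\varepsilon$ and a.a.s.\ unsatisfiable at density
$c_3(n)+\varepsilon$. Consequently, for constants $c_0<c_1$,
\begin{equation}\label{friedgut}
\begin{gathered}
\text{if }\liminf_{n\to\infty}\Pr(F(n,c_1n)\sat)>0,\\
\text{then $F(n,c_0n)$ is a.a.s.\ satisfiable.}
\end{gathered}
\end{equation}
This is the only result on random formulas that we use without proof.

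The classical lower bounds on the threshold come from increasingly refined
greedy algorithms. The unit-clause rule of Chao and Franco~\cite{CF}
reaches $8/3$. Frieze and Suen~\cite{FS} obtained 3.003,
Achlioptas~\cite{Ach} 3.145, and Achlioptas and Sorkin~\cite{AS} 3.26.
Hajiaghayi and Sorkin~\cite{HS}, and independently Kaporis, Kirousis, and
Lalas~\cite{KKL}, reached 3.52 by taking literal degrees into account.
That bound rests on numerical integration, in~\cite{HS} of about a
thousand simultaneous differential equations. Recently Carenini~\cite{Car}
proved that a limiting threshold exists, and Achlioptas and
Vorobyev~\cite{AV} determined it to be $4.2667\ldots$, by a long argument
that includes a computer-checked certificate.

The work closest to ours is that of Achlioptas, Hassani, Macris, and
Urbanke~\cite{AHMU}; see also~\cite{HMU,Has}. They run the unit-clause
rule on a \emph{spatially coupled} formula, whose variables lie in a chain
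of blocks and whose clauses join nearby blocks, and they return to the
uniform model by interpolation. This gives 3.67 for the ``rough''
threshold, where $o(n)$ clauses may be violated. The rough and true
thresholds are now known to agree~\cite{OAI,Pan}.

\section{Result, significance, and open problems}

Put
\[
g(u)=u-1+e^{-u},\qquad
c^*=\frac{16}{27}\,\inf_{u>0}\frac{u^3}{g(u)^2}.
\]
By the Cauchy--Schwarz inequality,
\[
g(u)^2=\Bigl(\int_0^u(u-r)e^{-r}\,dr\Bigr)^2\leq\frac{u^3}{3}\cdot\frac12,
\qquad\text{so}\qquad c^*\geq\frac{32}{9}>3.52 .
\]

\begin{theorem}
For every constant $0<c_0<c^*$, and in particular for $0<c_0\leq3.52$, the
formula $F(n,c_0n)$ is a.a.s.\ satisfiable.
\end{theorem}

Numerically $c^*\approx3.67$, the value of~\cite{AHMU}, although we do not
need this. Both that constant and the plan of combining coupling, unit
clauses, and interpolation belong to~\cite{AHMU}. Our contribution is a
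short, complete proof, which rests on two choices.

First, we decide in advance which block is served at each step. The number
of variables set in each block is then deterministic, and unit clauses
arrive in independent Poisson batches. There is no random trajectory to
approximate by the differential equation method, and no separate endgame.
A queueing bound, in the spirit of the lazy-server lemma of~\cite{Ach},
shows that only $O(1)$ clauses are violated in expectation. That is few
enough for~\eqref{friedgut} to finish the proof.

Second, we couple the blocks with one-sided exponential weights. The
entire schedule can then be read off from one scalar differential
equation, which we never need to solve.

Unlike the proofs in~\cite{HS,KKL}, ours gives no algorithm for $F(n,cn)$
itself, because interpolation compares only probabilities. We leave open
whether that step can be made constructive, and whether a better rule for
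the free moves admits an equally short analysis.

\section{Algorithm}

Take $L$ blocks of $b$ variables each. By a \emph{form} we mean a
polynomial
\[
P(\xi)=\sum_{i,j,k=1}^L p_{ijk}\,\xi_i\xi_j\xi_k
\]
whose coefficients are nonnegative and symmetric in $i,j,k$. In the random
formula $\Phi(P)$, each ordered triple of literals, from blocks $i,j,k$
respectively, appears as a clause a Poisson number of times with mean
$p_{ijk}/(8b^2)$, independently of all other triples. Improper clauses are
allowed. Define
\[
\Lambda_i(\xi)=\frac14\,\frac{\partial P}{\partial\xi_i}
=\frac34\sum_{j,k}p_{ijk}\,\xi_j\xi_k .
\]

A \emph{schedule} is a continuously differentiable path
$\mathbf x(\tau)=(x_1(\tau),\dots,x_L(\tau))$, $\tau\in\R$, in which every
coordinate increases strictly, with limit $0$ at $-\infty$ and $1$ at
$+\infty$. Block $i$ gets $b$ \emph{turns}, at the times when
$bx_i(\tau)=\frac12,\frac32,\dots,b-\frac12$. List all turns in order of
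time, breaking ties by block number, and call their times
$\tau_1\leq\dots\leq\tau_{Lb}$.

Under a partial assignment, a \emph{unit clause} is a proper clause with
two false literals and one unset literal. \emph{Queue $i$} consists of the
unit clauses, with multiplicity, whose unset variable lies in block~$i$.
Below, ``first'' refers to any fixed ordering.

{\small
\begin{tabbing}
1233\=1233\=1233\=\kill
{\bf Algorithm U}\\
{\em Input:}\>\> A formula on $L$ blocks, and a schedule.\\
{\bf begin}\\
1\>{\bf for} $t=1,\dots,Lb$\\
2\>\>{\bf let} $i$ be the block that has turn $t$\\
3\>\>{\bf if} queue $i$ is nonempty\\
4\>\>\>{\bf set} the unset literal of its first clause True
 (a \emph{forced} move)\\
5\>\>{\bf else set} the first unset variable of block $i$ True
 (a \emph{free} move)\\
{\bf end}
\end{tabbing}}

The algorithm carries on even if it violates a clause. The fraction
$\xi_i(t)$ of block $i$ that is set after step $t$ does not depend on the
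formula. With $\tau_0=-\infty$ and $\mathbf x(\tau_0)=0$, we have
\begin{equation}\label{round}
|\xi_i(t)-x_i(\tau_t)|\leq\frac1{2b}\qquad(0\leq t\leq Lb).
\end{equation}

\section{Analysis}

The algorithm does well if each queue is served faster than it fills.

\begin{lemma}\label{queue}
Fix a form $P$, a schedule $\mathbf x$, and $0<\rho<1$ such that
\begin{equation}\label{stable}
(1-x_i(\tau))\,\frac{d}{d\tau}\Lambda_i(\mathbf x(\tau))
\leq\rho\,x_i'(\tau)\qquad\text{for all $i$ and $\tau$.}
\end{equation}
Then $\Pr(\Phi(\rho P)\sat)$ is bounded away from $0$ as $b\to\infty$.
\end{lemma}

\begin{proof}
Run Algorithm~U on $\Phi(P)$, and let $V$ be the number of clauses it
violates. It suffices to show that $\E V=O(1)$. Indeed, deleting each
clause independently with probability $1-\rho$ produces $\Phi(\rho P)$,
and by Jensen's inequality it removes all the violated clauses with
probability $\E(1-\rho)^V\geq(1-\rho)^{\E V}$. Implied constants below
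depend only on $L$, $P$, and~$\rho$.

\smallskip\noindent\emph{Arrivals.}
After the move at step $t$, reveal the multiplicities of the triples that
have just become unit. Such a triple consists of the literal just
falsified, a literal falsified earlier, and an unset literal. No triple is
revealed twice, and each move depends only on what has already been
revealed. So, given the past, the new multiplicities are independent and
have their original Poisson laws.

Let $v$ be a variable of block $i$ that is still unset. Its literal has
two possible signs and three possible positions. The number of ordered
pairs of distinct false literals, from blocks $j$ and $k$, that include
the new one is deterministic and at most
$b^2[\xi_j(t)\xi_k(t)-\xi_j(t-1)\xi_k(t-1)]$. Hence the number of new unit
clauses on $v$ is conditionally Poisson, with a mean that depends only on
$i$ and $t$ and is at most
\begin{equation}\label{rate}
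\Lambda_i(\xi(t))-\Lambda_i(\xi(t-1))=O(1/b).
\end{equation}
Fix $i$. The number $u_t=b(1-\xi_i(t))$ of unset variables in the block is
also deterministic. Thus the numbers $A_1,A_2,\dots$ of arrivals to
queue~$i$ at successive steps are independent Poisson variables.

For $1\leq s\leq t$, let $m(s,t)$ count the turns of block $i$ among steps
$s+1,\dots,t$. We claim that
\begin{equation}\label{load}
\E(A_s+\dots+A_t)\leq\rho\,m(s,t)+O(1).
\end{equation}
By~\eqref{round}, the errors
$e_r=\Lambda_i(\xi(r))-\Lambda_i(\mathbf x(\tau_r))$ are $O(1/b)$. As $u_r$
is monotone and lies in $[0,b]$, summation by parts gives
$\sum_{r=s}^t u_r(e_r-e_{r-1})=O(1)$. Also $u_r\leq b(1-x_i(\tau))+1$ for
$\tau\leq\tau_r$, and $\Lambda_i(\mathbf x(\tau))$ is bounded and
nondecreasing. So \eqref{rate} and~\eqref{stable} give
\begin{align*}
\E(A_s+\dots+A_t)
&\leq\sum_{r=s}^t u_r\bigl[\Lambda_i(\mathbf x(\tau_r))
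   -\Lambda_i(\mathbf x(\tau_{r-1}))\bigr]+O(1)\\
&\leq b\int_{\tau_{s-1}}^{\tau_t}(1-x_i)\,
   \frac{d}{d\tau}\Lambda_i(\mathbf x)\,d\tau+O(1)\\
&\leq\rho b\,[x_i(\tau_t)-x_i(\tau_{s-1})]+O(1),
\end{align*}
and \eqref{load} follows from~\eqref{round}.

\smallskip\noindent\emph{Queue lengths.}
Let $Q_t$ be the length of queue $i$ after step $t$. Let $s\leq t$ be the
last step at which block $i$ made a free move, or $s=1$ if there was none.
The queue was empty just before step $s$, and each later turn of the block
removed at least one clause. Therefore
\[
Q_t\leq A_s+\dots+A_t-m(s,t).
\]
We sum over the possible values of $s$, namely $1$ and the turns of
block~$i$. At most two of them give the same $m(s,t)$. A Poisson variable
$A$ has $\E\rho^{-A}=\exp((1/\rho-1)\E A)$, so by~\eqref{load},
\[
\E\rho^{-Q_t}\leq O(1)\sum_{m\geq0}\bigl(\rho e^{1-\rho}\bigr)^m=O(1),
\]
because $\rho e^{1-\rho}<1$. In particular $\E Q_t=O(1)$.

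\smallskip\noindent\emph{Violations.}
A proper clause that ends up violated was in a queue when its last
variable was set. That move was therefore forced, by another unit clause
on the same variable. So the number of violated proper clauses is at most
the number of pairs of unit clauses that ever wait together on one
variable. By~\eqref{rate}, step $t$ creates in expectation
$O(1)\cdot O(1/b)$ such pairs with one new member, and $Lb\cdot O(1/b^2)$
with two. Over all $Lb$ steps the total is $O(1)$. Finally, there are
$O(b^2)$ improper triples, each of mean multiplicity $O(1/b^2)$. Hence
$\E V=O(1)$.
\end{proof}

For one block and $P=c\xi^3$, condition~\eqref{stable} reads
$\frac32c\,x(1-x)\leq\rho$, and we recover the density $8/3$
of~\cite{CF}. To profit from several blocks we need to compare different
forms. We use the interpolation method of Guerra and Toninelli~\cite{GT}
and Franz and Leone~\cite{FL}, in the combinatorial version of Bayati,
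Gamarnik, and Tetali~\cite{BGT}.

\begin{lemma}\label{compare}
If two forms satisfy $P_0\leq P_1$ on $[0,1]^L$, then
\[
\Pr(\Phi(P_0)\sat)\geq\Pr(\Phi(P_1)\sat).
\]
\end{lemma}

\begin{proof}
Let $\Phi_\theta=\Phi((1-\theta)P_0+\theta P_1)$. When $\Phi_\theta$ is
satisfiable, let $B$ be the set of literals that are false in all its
satisfying assignments. Let $b\beta_i$ of them lie in block $i$, so that
$\beta\in[0,1]^L$. Adding a clause destroys satisfiability exactly when
all three of its literals belong to~$B$.

For a Poisson variable $A$ of mean $\mu$ and a bounded function $f$, we
have $\frac{d}{d\mu}\E f(A)=\E[f(A+1)-f(A)]$. Applying this to the
multiplicity of each triple,
\[
\frac{d}{d\theta}\Pr(\Phi_\theta\sat)
=-\frac b8\,\E\bigl[P_1(\beta)-P_0(\beta);\ \Phi_\theta\sat\bigr]\leq0 .
\qedhere
\]
\end{proof}

The next lemma, proved in Section~\ref{ode}, supplies both the form and
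the schedule.

\begin{lemma}\label{wave}
Let $0<c<c^*$, $\lambda=3c/4$, and $0<\rho<1$. There are a number
$\delta>0$, positive weights $w_0,\dots,w_M$ of sum at least $\rho$, and
smooth functions $x,y$ on $\R$ with positive derivatives, such that
$x(-\infty)=y(-\infty)=0$, $x(+\infty)=1$, and for all $\tau$,
\begin{align}
\sum_{j=0}^M w_j\,x'(\tau-j\delta)&\leq y'(\tau),\label{w1}\\
\lambda(1-x(\tau))\sum_{j=0}^M w_j\,(y^2)'(\tau+j\delta)&\leq x'(\tau).
\label{w2}
\end{align}
\end{lemma}

\begin{proof}[Proof of the Theorem]
Choose $c_1$, $c$, and $\rho<1$ with $c_0<c_1<\rho^7c<c<c^*$. Apply
Lemma~\ref{wave}, and take $L$ so large that $L/(L+M)\geq\rho$. With the
convention that $\xi_i=0$ unless $1\leq i\leq L$, define
\[
\ell_a(\xi)=\sum_{j=0}^M w_j\,\xi_{a-j},\qquad
P=\rho c\sum_{a=1}^{L+M}\ell_a^3,\qquad
x_i(\tau)=x(\tau+i\delta).
\]
By~\eqref{w1}, $0\leq\frac{d}{d\tau}\ell_a(\mathbf x(\tau))\leq
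y'(\tau+a\delta)$. Integrating from $-\infty$ gives
$0\leq\ell_a(\mathbf x(\tau))\leq y(\tau+a\delta)$. Since
$\Lambda_i=\rho\lambda\sum_j w_j\ell_{i+j}^2$, it follows that
\[
\frac{d}{d\tau}\Lambda_i(\mathbf x(\tau))
\leq\rho\lambda\sum_{j=0}^M w_j\,(y^2)'(\tau+i\delta+j\delta).
\]
Now \eqref{w2}, at the point $\tau+i\delta$, gives~\eqref{stable}. By
Lemma~\ref{queue}, $\Phi(\rho P)$ is satisfiable with probability bounded
away from~$0$.

Next, $\sum_a\ell_a\geq\rho\sum_i\xi_i$ on $[0,1]^L$, so by convexity of
the cube,
\[
\rho P(\xi)\geq\frac{\rho^2c}{(L+M)^2}\Bigl(\sum_a\ell_a\Bigr)^3
\geq\frac{\rho^7c}{L^2}\Bigl(\sum_i\xi_i\Bigr)^3=:P_0(\xi).
\]
By Lemma~\ref{compare}, $\Phi(P_0)$ too is satisfiable with probability
bounded away from~$0$.

In $\Phi(P_0)$ all triples have the same mean multiplicity,
$\rho^7c/(8L^2b^2)$. Given $n$, take $b=\lceil n/L\rceil$ and keep only
the proper clauses on the first $n$ variables. Their number is Poisson
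with mean $(\rho^7c+o(1))n$, so it a.a.s.\ exceeds $c_1n$. Given their
number, and listed in random order, they are independent and uniform. Thus
\[
\Pr(F(n,c_1n)\sat)\geq\Pr(\Phi(P_0)\sat)-o(1),
\]
and \eqref{friedgut} completes the proof.
\end{proof}

\section{Differential Equation}\label{ode}

It remains to prove Lemma~\ref{wave}. We first construct $x$ and $y$ for
the continuous weight $e^{-r}\,dr$, and then pass to Riemann sums.
Equation~\eqref{level} below describes a level curve of the potential
function familiar from the study of waves in spatially coupled
systems; see Kudekar, Richardson, and Urbanke~\cite{KRU}.

Let $G(z)=g(\lambda z)/\lambda$, so that $G'(z)=1-e^{-\lambda z}$. The
assumption $c<c^*$ gives $g(u)^2<4u^3/(9\lambda)$ for $u>0$, and so
\[
0<G(z)<\tfrac23z^{3/2}\qquad(z>0).
\]
This is the only use of that assumption. As $Y$ runs from $0$ to
$\sqrt z$, the quantity $zY-Y^3/3$ increases from $0$ to
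$\frac23z^{3/2}$. Hence there is a unique $Y=Y(z)\in(0,\sqrt z)$ with
\begin{equation}\label{level}
zY-\tfrac13Y^3=G(z),
\end{equation}
and $Y(z)$ is smooth by the implicit function theorem. Let $z(\tau)$ solve
\[
z'=z-Y(z)^2,\qquad z(0)=1 .
\]
The right-hand side lies strictly between $0$ and $z$. So the solution
exists on all of $\R$ and, there being no rest point, increases from $0$
to~$\infty$. Put
\[
x(\tau)=1-e^{-\lambda z(\tau)},\qquad y(\tau)=Y(z(\tau)).
\]
These have the required limits, and $x'=\lambda(1-x)z'>0$.

Differentiating~\eqref{level} along the solution gives
$z'y+(z-y^2)y'=xz'$. As $z-y^2=z'>0$, we obtain
\[
y+y'=x,\qquad z-z'=y^2 .
\]
Differentiating once more,
\begin{equation}\label{mono}
(e^{\tau}y')'=e^{\tau}x',\qquad (e^{-\tau}z')'=-e^{-\tau}(y^2)'.
\end{equation}
Integrate the first identity from $-\infty$, where
$e^\tau y'=e^\tau(x-y)$ tends to~$0$. Integrate the second towards
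$+\infty$, using $z'>0$. This yields
\begin{equation}\label{integrals}
\begin{aligned}
y'(\tau)&=\int_0^\infty e^{-r}x'(\tau-r)\,dr>0,\\
z'(\tau)&\geq\int_0^\infty e^{-r}(y^2)'(\tau+r)\,dr .
\end{aligned}
\end{equation}

By~\eqref{mono}, $e^{-\tau}x'=\lambda(1-x)\cdot e^{-\tau}z'$ is a product
of positive decreasing functions, and $e^\tau(y^2)'=2y\cdot e^\tau y'$ is
a product of positive increasing ones. So for any $\delta>0$ and
$j\delta\leq r\leq(j+1)\delta$,
\[
x'(\tau-r)\geq e^{-\delta}x'(\tau-j\delta),\qquad
(y^2)'(\tau+r)\geq e^{-\delta}(y^2)'(\tau+j\delta).
\]
Set $w_j=\delta e^{-(j+2)\delta}$. Splitting the
integrals~\eqref{integrals} at the multiples of $\delta$, we get for
every~$M$
\[
\sum_{j=0}^M w_j\,x'(\tau-j\delta)\leq y'(\tau),\qquad
\sum_{j=0}^M w_j\,(y^2)'(\tau+j\delta)\leq z'(\tau).
\]
Since $\lambda(1-x)z'=x'$, these are \eqref{w1} and~\eqref{w2}. Finally,
\[
\sum_{j\geq0}w_j=\frac{\delta e^{-2\delta}}{1-e^{-\delta}}\geq e^{-2\delta}.
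\]
Choose $\delta$ with $e^{-2\delta}>\rho$, and then $M$ with
$w_0+\dots+w_M\geq\rho$. This proves Lemma~\ref{wave}.\qed

\end{document}
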